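# Stopping at the first insignificant mixture component

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity of a normal mixture is often chosen by adding components until the next one fails to improve the fit significantly. We study the risk of this rule for univariate maximum likelihood fits. The variances obey polynomial bounds, the threshold is a large multiple of $\log n$, and the target is any density whose supremum and first absolute moment are at most $n$. In $L_1$, the rule attains the usual oracle bound for exhaustive selection, up to a logarithmic factor. In squared Hellinger distance it does not. If the rule looks $J$ components ahead, the worst-case ratio of its risk to the oracle bound is $n^{o(1)}(1+\sqrt n\,e^{-\pi\sqrt J/2})$. The critical look-ahead for removing all polynomial loss is therefore $(\log n)^2/\pi^2$.

*Keywords:* Mixture model; Sequential testing; Filtered kernel estimator; Excess mass; Oracle inequality

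## 1. Introduction

Anyone who estimates a density $f$ from an i.i.d. sample $X_1,\dots,X_n$ by a normal mixture must decide how many components to use. The decision is often sequential: fit $m$ components, try $m+1$, and stop if the improvement is insignificant. Priebe and Marchette (2000) built their alternating kernel and mixture (AKM) estimator on this principle, aiming to combine parametric efficiency with nonparametric safety. They gave consistency theorems and identified finite-sample theory as an open challenge.

The obstacle is that such a rule stops at the first local optimum of a selection criterion. One more component may be useless even though several more would help greatly. In this article we determine how much is lost in this way when both fitting and testing are done by likelihood.

### 1.1. Finite mixture models

Let $\varphi(x;\mu,\sigma^2)$ be the normal density and $\varphi$ the standard one. Let $\mathscr F_m$ be the family of mixtures
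$$g=\sum_{j=1}^m\pi_j\varphi(\cdot\,;\mu_j,\sigma_j^2),\qquad \pi_j\ge0,\quad \sum_j\pi_j=1,\quad n^{-5}\le\sigma_j\le n^5 .$$
The target $f$ ranges over the class $\mathscr D_n$ of densities with $\sup f\le n$ and $\int|x|f\le n$. Every bounded density with a finite mean belongs to $\mathscr D_n$ for large $n$.

Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Our benchmark is the oracle bound
$$R_n(f)=\inf_{k\ge1}\ \inf_{h\in\mathscr F_k}\{H^2(f,h)+k/n\}.$$

### 1.2. Exhaustive and sequential selection

Bounds of this type, with logarithmic factors and a Kullback–Leibler approximation term, are known when a penalized likelihood is maximized over *all* complexities (Maugis and Michel, 2011). Related rates for sieves are due to Genovese and Wasserman (2000) and Ghosal and van der Vaart (2001). These proofs compare the selected fit with the oracle fit, which a sequential rule may never reach.

Sequential rules have been studied by McLachlan (1987), James et al. (2001), Woo and Sriram (2006) and Nguyen et al. (2021), among others. That work concerns calibration and consistent estimation of a fixed true complexity.

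Greedy fitting (Vlassis and Likas, 2002) is usually analysed by convexity (Lindsay, 1983; Li and Barron, 2000; Rakhlin et al., 2005). Under bounded likelihood ratios, convexity bounds the remaining Kullback–Leibler error by the square root of the one-step gain. A gain of order $1/n$ then certifies an $L_1$ error of order only $n^{-1/4}$. We know of no earlier oracle inequality for a rule that stops at the first insignificant component.

### 1.3. Filtered kernel estimators

The filtered kernel estimator used in AKM weights the observations by the filter functions $\rho_j=\pi_j\varphi(\cdot\,;\mu_j,\sigma_j^2)/g$. For a normal kernel $\omega$, consider the mismatch between its $j$th term and the value predicted by $g$:
$$\frac1n\sum_{i=1}^n\rho_j(X_i)\omega(X_i)-\int\rho_j\omega g .$$
The function $\rho_j\omega g$ is a multiple of a normal density. The mismatch is therefore the score for adding that density to the mixture. If no new component is significant, no filtered kernel estimate can greatly exceed its predicted value, at any location or admissible bandwidth. This observation drives our upper bounds.

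### 1.4. Excess mass and missing mass

A single new component detects *excess* mass. Total excess equals total deficit, so this suffices for $L_1$ accuracy. Hellinger accuracy also requires the detection of narrow regions of *missing* mass. Since weights are positive, fitting such a notch means rebuilding a component at many scales.

We show that $J$ components can resolve a notch of relative width about $e^{-\pi\sqrt J}$, and no narrower one. Root-exponential rates of this kind go back to Newman (1964). Darrow (2026) obtains sharp rates for uniform approximation by *signed* sums of Gaussians, using centres that move with the widths, as ours do. The obstruction studied here comes from positivity, since one narrow negative term would make any notch.

Section 2 presents the algorithm and the theorems. Section 3 gives examples, and Section 4 discusses the scope of the results. The proofs are in the appendix.

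## 2. Sequential algorithm

Let $\Lambda(g)=\sum_i\log g(X_i)$. Let $\hat f^m$ maximize $\Lambda$ over $\mathscr F_m$, and put $\Lambda_m=\Lambda(\hat f^m)$. Fix a constant $A>0$ and a look-ahead $J\ge1$, which may depend on $n$.

```
Algorithm Sequential(X, J)
    m ← 1
    While Λ_{m+r} − Λ_m > A r log n for some r in {1, …, J}
        m ← m + 1
    EndWhile
    Return m and the m-component fit
EndAlgorithm
```

Denote the output by $\hat m$ and $\hat f$. The case $J=1$ is the usual sequential likelihood ratio rule. Below, $A_0$ is an absolute constant, $C$ depends only on $A$, and $n$ is sufficiently large in terms of $A$.

**Theorem 1.** *Let $A\ge A_0$. For every $J\ge1$ and every $f\in\mathscr D_n$,*
$$E\,\hat m\le CnR_n(f),\qquad E\|\hat f-f\|_1\le C(\log n)^{9/4}\sqrt{R_n(f)} .$$

Global maximization is needed only to bound $\hat m$. Call $g\in\mathscr F_m$ *$J$-stable* if, for each $1\le r\le J$, adding $r$ components and changing all the weights cannot raise $\Lambda$ by more than $Ar\log n$. The new components must obey the variance bounds, and the old means and variances stay fixed. The estimate $\hat f$ is $J$-stable.

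**Theorem 2.** *Let $A>0$ and $f\in\mathscr D_n$. With probability at least $1-C/n$, for all $m$ and $k$, every 1-stable $g\in\mathscr F_m$ satisfies*
$$\|g-f\|_1\le2\inf_{h\in\mathscr F_k}\|h-f\|_1+C(\log n)^{9/4}\sqrt{(m+k)/n}.$$

Thus stability certifies a mixture however it was found, for example as a local maximum reached by the EM algorithm.

For Hellinger loss the look-ahead matters, and we can determine its effect on the exponent exactly.

**Theorem 3.** *Let $A\ge A_0$. Uniformly in $J\ge1$,*
$$\sup_{f\in\mathscr D_n}\frac{E\,H^2(\hat f,f)}{R_n(f)}=n^{o(1)}\left(1+\sqrt n\,e^{-\pi\sqrt J/2}\right).$$
*The lower bound holds already over normal mixtures with $O(\log^2n)$ components.*

In particular, the ratio is $n^{1/2+o(1)}$ whenever $J=o(\log^2n)$. It is $n^{o(1)}$ if and only if $\liminf \pi^2J/\log^2n\ge1$.

## 3. Examples

### 3.1. Normal mixture target densities

If $f\in\mathscr F_k\cap\mathscr D_n$, then $R_n(f)\le k/n$. The one-step rule therefore has $L_1$ risk at most $C(\log n)^{9/4}\sqrt{k/n}$. This requires no separation of the components, no lower bound on the weights and no knowledge of $k$.

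Now let $k=\lceil\log^3n\rceil$ and $J\sim(\lambda\log n/\pi)^2$, where $0<\lambda\le1$. By Theorem 3, the maximal squared Hellinger risk over this class is $n^{-(1+\lambda)/2+o(1)}$.

### 3.2. Smooth target densities

Kruijer et al. (2010) and Maugis-Rabusseau and Michel (2013) consider densities whose logarithm is locally $\beta$-Hölder, under tail and moment conditions. They approximate these with $H^2=O(\sigma^{2\beta})$, using components of standard deviation $\sigma$ whose number is $\sigma^{-1}$ up to logarithms. For such densities, Theorem 1 shows that the one-step rule attains the $L_1$ rate $n^{-\beta/(2\beta+1)}$ up to logarithms, without knowledge of $\beta$.

### 3.3. A notched normal density

The lower bound in Theorem 3 comes from
$$f_\varepsilon=\frac{\varphi\,1_{\{|x|>\varepsilon\}}}{1-p},\qquad p=\int_{-\varepsilon}^{\varepsilon}\varphi .$$

This density also defeats the original AKM rule, which stops when successive $L_2$ fits differ by less than $c$ in integrated squared error. Give that algorithm perfect information, replacing the kernel estimate by $f_\varepsilon$ and the sample moments by the true ones. Assume that its variance bounds admit the value 1. Let $c=n^{-\gamma}$ with $0<\gamma\le1$, and let $\varepsilon=\sqrt c\,n^{-\eta}$ with $\eta>0$.

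The one-component fit is within $O(\varepsilon)$ of $\varphi$ in $L_2$. By Lemma A.9, the best two-component fit $h$ satisfies
$$\|h-\varphi\|_2^2\le2\int(f_\varepsilon-\varphi)(h-\varphi)\le n^{o(1)}\varepsilon\|h-\varphi\|_2+C\varepsilon/n ,$$
so $\|h-\varphi\|_2^2=o(c)$. The algorithm stops at one component. Its integrated squared error is then of order $\varepsilon$, which is nearly $\sqrt c$.

## 4. Discussion and conclusions

Looking for excess mass one component at a time is sound when the goal is to estimate probabilities of events, which is what $L_1$ measures. It can fail when small probabilities must be estimated with good relative accuracy, and no fixed look-ahead repairs the failure.

The results have limits. They are univariate, and the exponent $9/4$ is not claimed to be optimal. Theorems 1 and 3 require exact maximization and a large constant $A$, so they do not cover the AIC or BIC thresholds, although Theorem 2 does. The unfavourable densities in Theorem 3 change with $n$, so there is no conflict with consistency at a fixed density. Finally, the factor $n^{o(1)}$ may be substantial at practical sample sizes.

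## Appendix

Put $\ell=\log n$ and $q=q_J=e^{-\pi\sqrt J/2}$. Constants $C,c>0$ may change from line to line. All $o(\cdot)$ terms are uniform in $J$, $f$ and the mixtures involved. We identify densities with measures, and write $P$ for the empirical measure and $P\psi=\int\psi\,dP$.

A *window* of width $s$ is a function $\exp(-(x-\mu)^2/2s^2)$. Define $z\asymp\sqrt\ell$ by $e^{-z^2/2}=n^{-2A-40}$. The *core* of $\varphi(\cdot\,;\mu,\sigma^2)$ is $[\mu-z\sigma,\mu+z\sigma]$.

We use two published results.

**Proposition A.1.** (a) (Kalai et al., 2010) *A linear combination of $k$ normal densities has at most $2(k-1)$ sign changes.*

(b) (Ganelius, 1976, 1979) *For each $r>0$ there is $C_r$ such that, for every $N$, some $y_1,\dots,y_N>0$ satisfy*
$$\max_{0\le\zeta\le1}\ \zeta^r\prod_{i=1}^N\left|\frac{\zeta-y_i}{\zeta+y_i}\right|\le C_re^{-\pi\sqrt{rN}}.$$

Part (a) is stated there for distinct variances. Sign changes survive small perturbations, so it holds in general, and also when one term is a constant.

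Let $\mathscr E$ be the event that $\max_i|X_i|\le n^4$ and
$$\left|\sqrt{P(W)}-\sqrt{f(W)}\right|\le C\sqrt{\ell/n}\quad\text{for all intervals }W. \tag{A.1}$$
Markov's inequality, and Bernstein's inequality on the grid of $i/n$ quantiles, show that $\mathscr E$ has probability at least $1-C/n$. On $\mathscr E$, every interval of length at most $n^{-2}$ has $P$-mass at most $C\ell/n$.

### A.1. Likelihood bounds

**Lemma A.1.** *There is an absolute constant $C_0$ with the following property. Let $f\in\mathscr D_n$, let $M\le\infty$, and let $g_0$ be a density that is positive wherever $f$ is. Suppose that $\int f\sqrt{h/g_0}\le1+1/n$ for all $h\in\mathscr F_m$ and $m\le M$. Then, with probability at least $1-C/n$,*
$$\Lambda_m-\Lambda(g_0)\le C_0m\ell\quad\text{for all }m\le M.$$

**Proof.** By Carathéodory's theorem, $\Lambda_m=\Lambda_{n+1}$ for $m>n$, so assume $m\le n+1$. On $\mathscr E$ the means may be restricted to $[-n^4,n^4]$.

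Round the means and standard deviations to a grid of mesh $n^{-C}$. Round the weights up to multiples of $1/(mn)$ and renormalize. This gives at most $n^{Cm}$ mixtures $h\in\mathscr F_m$ such that every candidate is at most $(1+1/n)^2h$ on $[-n^4,n^4]$ for one of them.

For each $h$, Markov's inequality gives $\Pr\{\Lambda(h)-\Lambda(g_0)>y\}\le e^{1-y/2}$. A union bound completes the proof. □

We take $A_0=2C_0$.

**Lemma A.2.** *If $A\ge A_0$ and $f\in\mathscr D_n$, then $E\,\hat m\le CnR_n(f)$.*

**Proof.** Write $R=R_n(f)\ge1/n$, and choose $h\in\mathscr F_k$ with $H^2(f,h)+k/n\le2R$. Put $h'=(1-1/n)h+n^{-1}\varphi(\cdot\,;0,n^8)$ and $r=\sqrt{h'/f}$. Then $H^2(f,h')\le CR$, and $r\ge n^{-4}$ on $[-n^4,n^4]$. For such $r$,
$$r^{-2/\ell}\le1-\tfrac2\ell(r-1)+C(r-1)^2 .$$
Under $f$ we have $E(1-r)=H^2(f,h')/2$, $E(r-1)^2\le H^2(f,h')$ and $\Pr\{|X|>n^4\}\le n^{-3}$. Hence
$$S=\sum_i1_{\{|X_i|\le n^4\}}\log(f/h')(X_i)$$
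satisfies $Ee^{S/\ell}\le e^{CnR}$. By Jensen's inequality, $ES_+\le C\ell nR$.

The smallest maximizer $m^*$ of $\Lambda_m-Am\ell$ meets the stopping condition, so $\hat m\le m^*\le n+1$. Apply Lemma A.1 with $g_0=f$. With probability at least $1-C/n$,
$$\Lambda(f)-S-A(k+1)\ell\le\Lambda_{m^*}-Am^*\ell\le\Lambda(f)-Am^*\ell/2 .$$
Thus $m^*\le2(k+1)+2S_+/(A\ell)$ on this event. Its complement contributes $O(1)$ to the expectation. □

### A.2. Two representations

The first lemma is a version of moment matching (Ghosal and van der Vaart, 2001). A *cell* is a parameter set $\{r\le\sigma<2r,\ izr\le\mu<(i+1)zr\}$, where $r$ is an integer power of 2 and $i\in\mathbb Z$.

**Lemma A.3.** *Let a mixing distribution be supported on finitely many cells, with $n^{-5}\le\sigma\le n^5$. It can be replaced by one with at most $C\ell$ atoms in each cell, all in its support, so that the density changes by at most $n^{-A-20}$ in $L_\infty$ and in $L_1$. Afterwards each point of $\mathbb R$ lies in at most $C\ell^2$ cores.*

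**Proof.** All cores from one cell lie in an interval of length $5zr$, on which $(x-\mu)^2/2\sigma^2\le Cz^2$. By Taylor's theorem, each component is within $Cr^{-1}e^{-z^2/2}$ of a polynomial of degree $O(z^2)$ on that interval. Off the interval, its height is at most $r^{-1}e^{-z^2/2}$ and its mass is at most $e^{-z^2/2}$.

By Carathéodory's theorem, $O(z^2)$ atoms match both the mass of the cell and the average of these polynomials. This gives the error bounds. Finally, there are $O(\ell)$ values of $r$, and for each of them a point meets cores from $O(1)$ cells. □

**Lemma A.4.** *Let $W$ be an interval of length at most $2zn^5$. Let $\omega_\mu$ be the window with centre $\mu$ and width $s(\mu)=\max\{\operatorname{dist}(\mu,\partial W)/z,\ 2n^{-5}\}$. There is a positive measure $\lambda$ on $W$, of mass at most $C\ell^{3/2}$, such that $\chi=\int\omega_\mu\,d\lambda(\mu)$ satisfies $0\le\chi\le1$. Moreover, $|\chi-1_W|\le n^{-20}$ at distance at least $n^{-4}$ from $\partial W$.*

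**Proof.** Truncate $s$ at $n^5$, which does not change it on $W$. Start Brownian motion from Lebesgue measure, with time horizon $n^{10}$. Stop it when the remaining time first equals $s^2$ at its current position, and let $\nu$ be the distribution of the stopped position. Lebesgue measure is invariant, so the strong Markov property gives
$$\int\varphi(x;\mu,s(\mu)^2)\,d\nu(\mu)=1$$
for almost every $x$. Integrating shows that $\nu(V)\le2(|V|+2\sup_Vs)$ for every interval $V$. The integral is therefore continuous, and the identity holds everywhere.

Put $d\lambda=1_W\,d\nu/(\sqrt{2\pi}\,s)$. The part of $W$ where $r\le s<2r$ lies in two intervals of length at most $2zr$, so it has $\lambda$-mass $O(z)$. There are $O(\ell)$ dyadic values of $r$, which gives the bound on the mass.

Suppose that $\operatorname{dist}(x,\partial W)\ge n^{-4}$ and that exactly one of $x,\mu$ lies in $W$. Then $|x-\mu|\ge zs(\mu)$. Summing over intervals of length $n^5$, such $\mu$ contribute at most $Czn^{10}e^{-z^2/2}\le n^{-20}$ to the identity. □

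### A.3. Excess mass

In this subsection and the next, $\mathscr E$ holds and $g\in\mathscr F_m$ is $J$-stable.

Adding $\varphi(\cdot\,;X_i,1)$ with weight $1/n$ shows that $g(X_i)\ge n^{-A-2}$. Applying Lemma A.3 to $g$ therefore changes $\Lambda$ by at most 1. The new mixture uses only components of $g$, so it is $J$-stable with $A+1$ in place of $A$. We replace $g$ by this mixture. The change in $L_1$ is negligible for all our bounds.

Let $G_j=\rho_jg$, $P_j=\rho_jP$ and $Q_j=P_j+G_j$. The lower bound on $g(X_i)$ gives
$$Q_j(\mathbb R\setminus\text{core}_j)\le n^{-20}\pi_j . \tag{A.2}$$
A core that meets an interval either lies inside it or contains one of its endpoints. Hence, for any $K$ disjoint intervals $W$,
$$\#\{(j,W):W\text{ meets core}_j\}\le m+CK\ell^2 . \tag{A.3}$$

Suppose that $\sigma_j\ge n^{-3}$. Let $\Psi$ be a nonnegative combination of $r$ windows of width at least $2n^{-5}$, where $1\le r\le J$. Let $\psi$ be either $\Psi$ or $\Psi-1$, and assume $|\psi|\le2$. For $0\le\theta\le1/8$, the function
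$$g\{1+\theta(\rho_j\psi-G_j\psi)\}$$
is one of the mixtures in the definition of stability. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
$$\theta(P_j-G_j)\psi-2\theta^2Q_j\psi^2\le Cr\ell/n.$$
Optimizing over $\theta$ gives
$$(P_j-G_j)\psi\le C\left\{\sqrt{(r\ell/n)\,Q_j\psi^2}+r\ell/n\right\}. \tag{A.4}$$

The case $\psi=-1$, $r=1$ only changes weights, so it holds for every $j$. If $\sigma_j<n^{-3}$, the core is shorter than $n^{-2}$ and $P_j(\mathbb R)\le C\ell/n$. This case of (A.4) then yields
$$Q_j(\mathbb R)\le C\ell/n\qquad(\sigma_j<n^{-3}). \tag{A.5}$$

**Lemma A.5.** *Let $\kappa=\ell^{5/4}n^{-1/2}$. For every $j$ and every interval $W$,*
$$\sqrt{P_j(W)}\le\sqrt{G_j(W)}+C\kappa .$$

**Proof.** By (A.2) and (A.5), we may assume that $\sigma_j\ge n^{-3}$ and that $W$ lies in the core. The points within $n^{-4}$ of $\partial W$ then have $Q_j$-mass at most $C\ell/n$.

Apply (A.4) with $r=1$ to each window of Lemma A.4, and integrate with respect to $\lambda$. By Cauchy–Schwarz, $\int(Q_j\omega_\mu^2)^{1/2}d\lambda\le(\lambda(W)\,Q_j\chi)^{1/2}$. Consequently
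$$P_j(W)-G_j(W)\le C\{\kappa\sqrt{Q_j(W)}+\kappa^2\}.$$
The claim is trivial if $P_j(W)\le\kappa^2$. Otherwise divide by $\sqrt{P_j(W)}+\sqrt{G_j(W)}$. □

**Proof of Theorem 2.** We use the familiar reduction to unions of intervals (Devroye and Lugosi, 2001). Let $h\in\mathscr F_k$. By Proposition A.1(a), the set $\{h>g\}$ agrees almost everywhere with a union $U$ of at most $K=m+k$ disjoint intervals.

By (A.2), (A.3), Lemma A.5 and Cauchy–Schwarz,
$$P(U)-g(U)\le C(y+y^2),\qquad y=\ell^{9/4}\sqrt{K/n}.$$
By (A.1), the same bound holds for $f(U)-P(U)$. We may assume $y\le1$, and then
$$\|h-g\|_1=2\{h(U)-g(U)\}\le\|h-f\|_1+Cy .$$
The triangle inequality completes the proof. □

**Proof of Theorem 1.** Apply Theorem 2 to $\hat f$, with $h$ and $k$ as in the proof of Lemma A.2. Then use $\|h-f\|_1\le2H(h,f)$, Lemma A.2 and Jensen's inequality. □

### A.4. Missing mass

The next lemma is the classical optimal quadrature for bounded analytic functions (Bojanov, 1974; Loeb and Werner, 1974). We include a proof because we need general measures and positive weights.

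**Lemma A.6.** *Let $\lambda$ be a finite positive measure on a compact interval $V\subset(0,\infty)$. There is a positive measure $\lambda'$ on $V$, with at most $N$ atoms, such that every bounded analytic $F$ on $\operatorname{Re}\zeta>0$ satisfies*
$$\left|\int F\,d(\lambda-\lambda')\right|\le\sup|F|\ \inf_{y_1,\dots,y_N>0}\int\prod_{i=1}^N\left(\frac{\zeta-y_i}{\zeta+y_i}\right)^2d\lambda(\zeta).$$

**Proof.** We may assume that $\lambda$ has more than $N$ support points. Map the half-plane to the unit disc, so that the factors become $b_i(x)=(x-y_i)/(1-y_ix)$ with $y_i$ real. Put $B=\prod_i b_i$. Moving a zero into $V$ decreases $|B|$ on $V$, so the infimum is attained with all $y_i\in V$.

The minimizing zeros are distinct. Otherwise, replacing a factor $b^2$ by $(b^2-\epsilon^2)/(1-\epsilon^2b^2)$ would lower the integral for small $\epsilon$. Varying $b_i$ to $(b_i-\epsilon)/(1-\epsilon b_i)$ gives
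$$\int B^2(1/b_i-b_i)\,d\lambda=0 .$$

Now consider the Poisson integral
$$\frac1{2\pi i}\oint_{|u|=1}F(u)\frac{B(x)^2}{B(u)^2}\,\frac{(1-x^2)\,du}{(u-x)(1-xu)} ,$$
whose modulus is at most $B(x)^2\sup|F|$. By residues it equals
$$F(x)-\sum_i\{\alpha_i(x)F(y_i)+\beta_i(x)F'(y_i)\},$$
where $\beta_i$ is a constant multiple of $B^2(1/b_i-b_i)$. Integrating in $x$ gives the required estimate, with weights $\lambda_i'=\int\alpha_i\,d\lambda$.

Finally, take $F=(B/b_i)^2$. The estimate gives $\lambda'_iF(y_i)\ge\int(F-B^2)\,d\lambda>0$, so the weights are positive. □

**Lemma A.7.** *Let $\omega(x)=e^{-x^2/2}$, $2\le J\le\ell^2$ and $1/n\le w\le\ell^{-2}$. There is a nonnegative combination $h$ of at most $J$ windows, with widths in $[w,1]$, such that*
$$h\le o(1)+e\ \text{ on }[-w,w],\qquad h\le\omega+e\ \text{ on }\mathbb R,\qquad h\ge\omega-e\ \text{ for }|x|\ge w\ell ,$$
*where $e(x)=n^{o(1)}(q+1/n)\max(|x|,w)^{-1/2}$.*

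**Proof.** Let $b=\ell^{1/4}$. Stop a standard Brownian motion at the first time $t$ at which its modulus equals $b\sqrt{1-t}$, and put $\sigma=\sqrt{1-t}$. By symmetry and the strong Markov property,
$$\omega(x)=E[\sigma^{-1}K(x/\sigma)],\qquad K(y)=\tfrac12\{\omega(y-b)+\omega(y+b)\}.$$
Considering the position at time $1-r^2$ shows that $\Pr\{\sigma\le r\}\le2br$. Thus $M=E[\sigma^{-1};\sigma\ge wb]\le Cb\ell$.

Define $h_0(x)=E[\sigma^{-1}K(x/\sigma);\sigma\ge wb]$, so that $h_0\le\omega$. For $|x|\ge w\ell$,
$$\omega(x)-h_0(x)\le C|x|^{-1}e^{-\ell^{3/2}/16}.$$
For $|x|\le w$ and $\sigma\ge wb$,
$$\tfrac12\le K(x/\sigma)/K(0)\le2 . \tag{A.6}$$
Hence $h_0\le2Me^{-b^2/2}=o(1)$ on $[-w,w]$.

It remains to discretize. Fix $0<\beta<\pi/4$. On the sector $|\arg\sigma|<\beta$, the function $F_x(\sigma)=\sigma^{-1/2}K(x/\sigma)$ is analytic. It is bounded there by $e^{C_\beta b^2}|x|^{-1/2}$, because
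$$\operatorname{Re}(x/\sigma\pm b)^2\ge\tfrac12|x/\sigma|^2\cos2\beta-C_\beta b^2.$$
Write $h_0(x)=\int F_x\,d\lambda$, where $\lambda$ is $\sigma^{-1/2}$ times the law of $\sigma$ on $[wb,1]$. Apply Lemma A.6 in the variable $\zeta=\sigma^{\pi/(2\beta)}$, with $N=\lfloor J/2\rfloor$. Then $h(x)=\int F_x\,d\lambda'$ consists of at most $J$ windows.

Since $\sigma^{1/2}=\zeta^{\beta/\pi}$, Proposition A.1(b) with $r=\beta/(2\pi)$ gives
$$|h(x)-h_0(x)|\le C_\beta M\,e^{C_\beta b^2}e^{-\sqrt{2\pi\beta N}}\,|x|^{-1/2}.$$
As $\sqrt J\le\ell$, letting $\beta\uparrow\pi/4$ slowly makes this $n^{o(1)}q|x|^{-1/2}$. This proves the claims for $|x|\ge w$. For $|x|\le w$, (A.6) gives $h(x)\le4h(w)$, which proves the rest. □

**Lemma A.8.** *For every $j$ and every interval $W$,*
$$\left(\sqrt{P_j(W)}-\sqrt{G_j(W)}\right)^2\le n^{o(1)}\left(1/n+q/\sqrt n\right).$$

**Proof.** We may assume $J\le\ell^2$ and, by (A.5), $\sigma_j\ge n^{-3}$. Fix $\eta>0$ and put
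$$D=G_j-P_j,\qquad \bar q=q+n^{-1/2},\qquad q_*=n^\eta\bar q,\qquad s_W=\sqrt{G_j(W)}+q_* .$$
Let $Z=\sup_WD(W)_+/s_W$, which is finite. We claim that
$$Z\le n^{o(1)-1/2}. \tag{A.7}$$
This suffices. If $D(W)\le0$, use Lemma A.5. If $D(W)>0$, the left side of the lemma is at most $\min\{D(W),D(W)^2/G_j(W)\}$. By (A.7) this is at most $n^{o(1)}(1/n+q_*/\sqrt n)$, and $\eta$ is arbitrary.

Apply (A.4) with $\psi=-1$, and Lemma A.5 to the two half-lines complementary to $W$. This gives $D(W)\le C\kappa$, which proves (A.7) when $q_*\ge1/\ell$. We may therefore assume $q_*<1/\ell$, so that $J\ge c\eta^2\ell^2$.

*A test function.* Change coordinates so that component $j$ is standard normal. Windows of width at least $1/n$ are then allowed in (A.4). Suppose first that $W\subset[-z,z]$ has centre $x_0$ and half-length $w_0\le\ell^{-2}$. Put $w=\max(w_0,q_*^2)$.

By Poisson summation, the sum
$$\frac1{z\sqrt{2\pi}}\sum_{|i|\le3z^2}\omega(x-x_0-i/z)$$
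is within $n^{-20}$ of 1 on the core, and is at most $1+n^{-20}$ everywhere. It uses $O(\ell)$ windows. Take $h$ from Lemma A.7 with the remaining $J-O(\ell)$ windows. This reduction of $J$ changes $q$ by a factor $n^{o(1)}$.

Let $\Psi$ be the sum above with its central window replaced by $h(x-x_0)$, and put $\xi(x)=(\omega-h)(x-x_0)$. The error function $e$ of Lemma A.7 is at most $n^{o(1)-\eta}$. Hence $|\xi|\le1$ everywhere and $\xi\ge1/2$ on $W$. Applying (A.4) to $\Psi-1$ and using (A.2), we get
$$D\xi\le n^{o(1)}\left\{\sqrt{Q_j\xi^2/n}+1/n\right\}.$$

For $0<y\le1$, the set $\{|\xi|>y\}$ lies in an interval $V_y$ about $x_0$ of radius $\max(w\ell,\ n^{o(1)}\bar q^2/y^2)$. The density of $G_j$ is at most 1, and varies by a bounded factor within distance $w\ell$ of $x_0$. Together with Lemma A.5, this gives
$$Q_j(V_y)\le n^{o(1)}\min(1,s_W^2/y^2).$$
Integrating over $y$ gives $Q_j\xi^2\le n^{o(1)}s_W^2$. Hence $D\xi\le n^{o(1)-1/2}s_W$.

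*From $\xi$ to $W$.* Write $\xi=\frac121_W+\xi_1-\xi_2$, where $\xi_1=\xi_+-\frac121_W\ge0$ and $\xi_2=\xi_-$. By Proposition A.1(a), almost every upper level set of $\xi_1$ or $\xi_2$ is a union of $O(J)$ intervals. Lemma A.5 gives
$$-D\xi_1\le n^{o(1)}\int_0^1\left\{\sqrt{G_j(V_y)/n}+1/n\right\}dy\le n^{o(1)-1/2}s_W .$$
Since $\xi_2(x)\le e(x-x_0)$, the definition of $Z$ gives
$$D\xi_2\le n^{o(1)}Z\int_0^{n^{o(1)-\eta}}\{\min(1,\bar q/y)+q_*\}\,dy\le n^{o(1)-\eta}Zq_* .$$
Combining the three bounds,
$$D(W)\le n^{o(1)}\left(n^{-1/2}+n^{-\eta}Z\right)s_W .$$

The intersection of any interval with the core splits into $O(z\ell^2)$ short intervals of this kind. By (A.2), the last bound therefore holds for all intervals. Thus $Z\le n^{o(1)}(n^{-1/2}+n^{-\eta}Z)$, which implies (A.7). □

**Proof of Theorem 3, upper bound.** We quantize a likelihood ratio, as in Pensia et al. (2024) and Compton and Li (2026). Let $h\in\mathscr F_k$ and $y=|\sqrt h-\sqrt g|/(\sqrt h+\sqrt g)$. Apply Proposition A.1(a) to $h-cg$ for $O(\ell)$ values of $c$. This partitions $\mathbb R$ into $K=O((m+k)\ell)$ intervals. On each, $h-g$ has one sign, and either $y\le1/n$ or $y_W/2\le y\le y_W$ for a constant $y_W$.

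On an interval of the second kind, put $S=\int_W(\sqrt h+\sqrt g)^2$. Then
$$\int_W(\sqrt h-\sqrt g)^2\le y_W^2S,\qquad |h(W)-g(W)|\ge y_WS/2,\qquad h(W)+g(W)\le S.$$
It follows that
$$H^2(h,g)\le8\sum_W\left(\sqrt{h(W)}-\sqrt{g(W)}\right)^2+4/n^2 .$$

Insert $\sqrt{f(W)}$ and $\sqrt{P(W)}$ between the two square roots. The first of the three resulting sums is at most $H^2(h,f)$. The second is at most $CK\ell/n$, by (A.1). For the third, use
$$\left(\sqrt{P(W)}-\sqrt{g(W)}\right)^2\le\sum_j\left(\sqrt{P_j(W)}-\sqrt{G_j(W)}\right)^2$$
together with (A.2), (A.3) and Lemma A.8. We obtain
$$H^2(f,g)\le CH^2(f,h)+n^{o(1)}\,\frac{m+k}n\,(1+\sqrt n\,q).$$
Take $g=\hat f$, choose $h$ as in the proof of Lemma A.2, and take expectations using that lemma. The complement of $\mathscr E$ contributes at most $C/n\le CR_n(f)$. □

### A.5. The cost of a notch

The following one-sided inequality shows that the exponent in Lemma A.7 is sharp. The last step of its proof is Sturm's method of counting sign changes under the heat equation (see Angenent, 1988).

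**Lemma A.9.** *Let $J\le\ell^2$, $h\in\mathscr F_J$ and $\Delta^2=\int\min(|h-\varphi|,1)^2$. For $|x_0|\le1$,*
$$\varphi(x_0)-h(x_0)\le1/n+n^{o(1)}e^{\pi\sqrt J/2}\Delta .$$

**Proof.** Suppose that $d=\varphi(x_0)-h(x_0)>1/n$. Since $|(h-\varphi)'|\le n^{10}$, we have $\Delta\ge n^{-7}$. Fix a small $\delta>0$, on which constants may now depend, and put
$$a=\ell\Delta,\qquad L=\log(d/a)-\delta\ell\le7\ell .$$
It suffices to prove that $L\le(\pi/2+\delta)\sqrt J+o(\ell)$. We may assume $L>0$.

*Step 1: a path along which the deficit persists.* For $0\le t\le1/2$ let
$$v(x,t)=\sum_{\sigma_j^2>t}\pi_j\varphi(x+x_0;\mu_j,\sigma_j^2-t)-\varphi(x+x_0;0,1-t),$$
where the sum is over components of $h$. Then $v\ge-1$. Away from the *sources* $(\mu_j-x_0,\sigma_j^2)$, the function $v$ is smooth and solves
$$v_t+\tfrac12v_{xx}=0 . \tag{A.8}$$
For $t\le t_0=n^{-17}$ we have $|v_t|\le Cn^{15}$, so $v(0,t)\le-3d/4$.

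Let $\gamma(t)=0$ for $t\le t_0$, and let $\gamma$ continue as Brownian motion. It almost surely avoids the sources. From time $t_0$ on, $v(\gamma(t),t)$ is a continuous local martingale bounded below, hence a supermartingale. By optional stopping, it stays below $-d/2$ until time $1/2$ with probability at least $d/4>1/(4n)$.

For $k\ge0$, let $b_k$ be the maximum of $|\gamma(t)|/\sqrt t$ over $[e^{-2k-2},e^{-2k}]\cap[0,1/2]$. Let $M_k$ be $e^k$ times the oscillation of $\gamma$ on that interval. The $M_k$ are independent and uniformly sub-Gaussian, and only $O(\ell)$ of them are nonzero. Also $b_k\le C\sum_{i\ge k}e^{k-i}M_i$. Hence $\sum_k b_k^2\le C\ell$ with probability at least $1-n^{-2}$.

We can therefore fix a continuous path $\gamma$, avoiding the sources, such that
$$v(\gamma(t),t)<-d/2\quad(0\le t\le1/2),\qquad\sum_kb_k^2\le C\ell .$$
Call $k$ *wild* if $b_k>\ell^{1/3}$. There are $O(\ell^{1/3})$ wild indices.

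*Step 2: an oscillating solution.* Cut $[0,2L]$ into blocks of length $\ell^{3/5}$. Discard the incomplete block, and all blocks within $\ell^{3/5}$ of zero or of a wild index. The total length discarded is $o(\ell)$.

For a retained block $I$, let $I'$ and $I''$ be obtained by removing $\sqrt\ell$ and $2\sqrt\ell$, respectively, from each end. Define
$$\tau_I=\frac{L-\frac12\sup I}{\pi/4+\delta},\qquad E_I(s)=\pi^{-1/2}\int_{I'}e^{-(s-y)^2}dy,$$
$$c_I(x,t)=\frac1{\Gamma(\frac12-i\tau_I)}\int_{\mathbb R}\exp\left(-xe^s-\tfrac12te^{2s}\right)e^{(1/2-i\tau_I)s}E_I(s)\,ds .$$
Each $c_I$ is bounded and continuous on $\{x\ge\gamma(t)\}$, and solves (A.8) there.

We have $|\Gamma(\frac12-i\tau)|=(\pi/\cosh\pi\tau)^{1/2}\ge e^{-\pi\tau/2}$ for $\tau\ge0$. On the strip $|\operatorname{Im}s|\le\pi/2$,
$$|E_I(s)|\le Ce^{-\operatorname{dist}(\operatorname{Re}s,\,I')^2},\qquad|1-E_I(s)|\le Ce^{-\operatorname{dist}(\operatorname{Re}s,\,\mathbb R\setminus I')^2}.$$
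We estimate $c_+=\operatorname{Re}\sum_Ic_I$ on the three parts of the boundary.

(i) *On $\gamma$.* Move the contour to $\operatorname{Im}s=-(\pi/4-\delta)$. Together with the gamma factor, this contributes at most $e^{(\pi/4+\delta)\tau_I}=e^{L-\sup I/2}$. Also $\int e^{\operatorname{Re}s/2}|E_I|\le Ce^{\sup I/2}$.

If $t$ lies in the $k$th time interval, the first exponential in $c_I$ has modulus at most
$$\exp(b_ky-\tfrac12y^2\sin2\delta),\qquad y=e^{\operatorname{Re}s}\sqrt t.$$
This is always at most $e^{Cb_k^2}$, and it is $O(1)$ unless $|\operatorname{Re}s-k|\le2\log\ell$. If $k$ is not wild, then $e^{Cb_k^2}=e^{o(\ell)}$. If $k$ is wild, then $e^{Cb_k^2}=e^{O(\ell)}$, while $|E_I|\le Ce^{-\ell^{6/5}}$ on the exceptional range. In both cases $|c_+|\le e^{L+o(\ell)}$. Thus $a|c_+|\le d/8$ on $\gamma$.

(ii) *At $t=1/2$.* Here $x\ge-C\sqrt\ell$. On the real contour, the first exponential is at most $\exp(C\ell-e^{2s}/8)$. Also $|E_I(s)|\le Ce^{-\ell^{6/5}}$ for $s\le\sqrt\ell$. Hence $c_+(x,1/2)=o(1)$ uniformly.

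(iii) *At $t=0$.* Let $x=e^{-s_0}$ with $s_0\in I''$. Replacing $E_I$ by 1 would give exactly $c_I(x,0)=x^{-1/2+i\tau_I}$. Move the contours to $\operatorname{Im}s=-(\pi/2-1/\ell)$. The error of this replacement, and the contribution of each other block, are then at most
$$Cx^{-1/2}\int\exp\left(\frac y2-\frac{e^y}{2\ell}\right)\left(e^{-\ell/4}+1_{\{|y|>\sqrt\ell/2\}}\right)dy\le Cx^{-1/2}e^{-\sqrt\ell/4}.$$
Consequently
$$c_+(x,0)=x^{-1/2}\{\cos(\tau_I\log x)+o(1)\}. \tag{A.9}$$

Extend $c_+(\cdot,1/2)$ continuously by a constant to the left of $\gamma(1/2)$. Subtract from $c_+$ the bounded solution of (A.8) with these values at time $1/2$. By (ii), the correction is $o(1)$. The corrected $c_+$ vanishes at $t=1/2$, satisfies (A.9), and has $a|c_+|\le d/4$ on $\gamma$.

Construct $c_-$ to the left of $\gamma$ by reflection. Put $u=v-ac_\pm$ on the respective sides. Then $u<0$ on $\gamma$ from both sides, and $u=v$ at $t=1/2$.

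*Step 3: counting.* Consider a full arc on which $\cos(\tau_I\log x)\ge1/2$, or on which it is at most $-1/2$, with $-\log x\in I''$. Its logarithmic length is at least $c/\ell$, and $ax^{-1/2}\le1$ on it. It contains a point where $|v(x,0)|<ax^{-1/2}/4$, since otherwise $\Delta^2\ge ca^2/\ell=c\ell\Delta^2$.

By (A.9), $u(\cdot,0)$ alternates in sign at these points. The same holds for $x<0$. So the number $N$ of positive points, each flanked by negative points, satisfies
$$N\ge\frac2{2\pi}\int_0^{2L}\frac{L-s/2}{\pi/4+\delta}\,ds-o(\ell^2)=\frac{L^2}{\pi(\pi/4+\delta)}-o(\ell^2).$$

From each negative point, the supermartingale argument of Step 1 gives a continuous path that avoids the sources and has $u<0$ until it reaches $\gamma$ or time $1/2$. If it reaches $\gamma$, continue it along $\gamma$. On each side, sort the paths pointwise. They are then ordered, and $u$ is still negative on them.

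The $N$ positive points lie in disjoint bounded regions between consecutive paths. By the maximum principle, each region contains either a source with $\sigma_j^2\le1/2$ or a point at time $1/2$ where $v>0$.

Suppose that $J_1$ components have $\sigma_j^2>1/2$. By Proposition A.1(a), $v(\cdot,1/2)$ has at most $2J_1$ sign changes. So at most $J_1$ regions are of the second kind, and at most $J-J_1$ are of the first. Therefore $N\le J$, which gives $L\le(\pi/2+\delta)\sqrt J+o(\ell)$. □

**Proof of Theorem 3, lower bound.** The densities $\varphi(\cdot\,;0,1)$ and $\varphi(\cdot\,;n^{-1/2},1)$ both have $R_n=1/n$. By Le Cam's two-point bound, the supremum in the theorem is at least a positive constant. We may therefore fix $\eta>0$ and assume $\sqrt n\,q\ge n^{2\eta}$. In particular, $J+1\le\ell^2$.

Let $f=f_\varepsilon$ be the density of Section 3.3, with $\varepsilon=n^{-1/2-\eta}q\ge1/n$. Take $h\in\mathscr F_{J+1}$ and write $H=H(h,\varphi)$. Then
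$$\int f\sqrt{h/\varphi}=1+\frac1{1-p}\left\{\int_{-\varepsilon}^{\varepsilon}\left(\varphi-\sqrt{h\varphi}\right)-\frac{H^2}2\right\}.$$
We have $\varphi-\sqrt{h\varphi}\le(\varphi-h)_+$ and $\Delta\le3H$. By Lemma A.9, the expression in braces is at most
$$2\varepsilon/n+n^{o(1)-\eta-1/2}H-H^2/2\le1/(2n).$$
Lemma A.1 therefore applies with $g_0=\varphi$ and $M=J+1$. With probability at least $1-C/n$,
$$\Lambda_{1+r}-\Lambda_1\le\Lambda_{1+r}-\Lambda(\varphi)\le C_0(1+r)\ell\le Ar\ell\qquad(1\le r\le J),$$
and so $\hat m=1$.

A normal density is either bounded away from $\varphi$ in Hellinger distance or bounded below on $[-\varepsilon,\varepsilon]$. In both cases its squared Hellinger distance from $f$ is at least $c\varepsilon$.

It remains to replace $f$ by a small mixture. Apply Lemma A.4 to $[\varepsilon,z]$ and $[-z,-\varepsilon]$, multiply the resulting functions by $\varphi$, and normalize their sum. This gives a continuous normal mixture within $O(n^{-4})$ of $f$ in $L_1$. Its components obey the variance bounds. Each has its mean within $O(z\sigma)$ of one of the four endpoints, so they occupy $O(\ell)$ cells.

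Lemma A.3 now gives a mixture $f^*\in\mathscr D_n$ with $O(\ell^2)$ components and $\|f^*-f\|_1=O(n^{-4})$. The laws of the samples from $f$ and $f^*$ differ by $O(n^{-3})$ in total variation. Thus, under $f^*$, we still have $E\,H^2(\hat f,f^*)\ge c\varepsilon$, while $R_n(f^*)\le C\ell^2/n$. The ratio is at least $c\ell^{-2}n^{-\eta}\sqrt n\,q$. Since $\eta$ is arbitrary, the proof is complete. □
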